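# Polar Express Against a Known Spectrum: Three Regimes for Compositions of Odd Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Polar Express approximates the polar factor of a matrix by composing odd polynomials of degree $d=2q+1$. It is optimal among such compositions when only an interval $[\ell,1]$ containing the singular values is known. Several recent methods try to do better by fitting the polynomials to the spectrum of the input. We determine how many iterations this can save in the worst case, for fixed $d$, constant spectral-norm error and exact arithmetic. Let $L=\log(1/\ell)$, and let $n$ be the number of singular values. Polar Express takes $L/\log g_d+O(1)$ iterations, where $g_d<d$, $g_3\approx2.598$ and $g_5\approx4.257$. With full knowledge of the spectrum, the worst-case count is asymptotic to $n/q$ when $1\ll n\ll L$, to $L/\log d$ when $L\ll n\ll L^2/\log^{12}L$, and to $L/\log g_d$ when $n\gg L^2$. Once $n$ exceeds a fixed power of $L$, no choice of coefficients saves more than $O(1)$ iterations on a typical matrix with log-uniform singular values.

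## 1 Introduction

The Muon optimizer computes an approximate polar factor for each weight matrix at every training step. This has renewed interest in iterations built from matrix products, and in knowing when such an iteration cannot be improved. The existing optimality theorem fixes the polynomials first and then lets an adversary choose the matrix. We reverse this order: the matrix comes first, and the polynomials may depend on it arbitrarily.

### 1.1 The Polar Express Method

If $M=U\Sigma V^{\mathsf T}$ is a reduced SVD, then $\operatorname{polar}(M)=UV^{\mathsf T}$. An odd polynomial acts by $p(M)=Up(\Sigma)V^{\mathsf T}$, which can be evaluated with matrix products. Amsel, Persson, Musco and Gower [1] choose each update to be the best uniform approximation to $1$ on the current interval of singular values. Their Theorem 3.1 shows that the resulting composition has the least worst-case error on $[\ell,1]$ among compositions of the same length and degree.

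### 1.2 Fitting the Polynomials to the Spectrum

A matrix has finitely many singular values, so accuracy on a whole interval is more than it needs. Appendix I of [1] exploits this when there is a large outlying singular value. PRISM [10] and the method of Topollai and Choromanska [8] adapt their coefficients to measurements of the spectrum.

The theorem of [1] places no limit on these methods. Its proof uses the fact that the image of an interval is an interval. A method that knows the spectrum can let its polynomials grow, or change sign, between singular values. It can even make singular values negative and repair them later.

### 1.3 Contributions

We find the leading term of the worst-case iteration count for such methods in three regimes (Theorem 3.1).

Our main lower bound (Theorem 3.2) shows that Polar Express remains asymptotically optimal on a single random matrix with $n\gg L^2$ singular values. It is optimal up to $O(1)$ iterations when $n\ge L^{C}$ for a constant $C$ depending on $d$. A version of the bound holds for small Frobenius error.

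The exponent $2$ is sharp. Every matrix, however its singular values cluster, admits a composition of length $L/\log d+O(\sqrt n\log^6n)$ with error at most $1/2$ (Theorem 3.4). For $n\ll L^2/\log^{12}L$, this beats Polar Express by a constant factor. When also $n\gg L$, the leading term cannot be improved (Theorem 3.3). Appendix A discusses earlier work.

**Notation.** The odd degree $d=2q+1\ge3$ is fixed, and $\mathbb P_d^{\rm odd}$ denotes the real odd polynomials of degree at most $d$. Logarithms are natural, and $L=\log(1/\ell)\ge1$. Positive constants $c,C$ depend only on $d$ and may change between occurrences. We write $a\ll b$ for $a/b\to0$. For odd $N$, let $S_N(x)=\sin(N\arcsin x)$. This is a Chebyshev polynomial up to sign, and $S_N\circ S_{N'}=S_{NN'}$.

## 2 Compositions That Know the Spectrum

Let $\mathcal C_T$ be the set of compositions $p_T\circ\cdots\circ p_1$ with $p_t\in\mathbb P_d^{\rm odd}$. Define

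$$T(M)=\min\Big\{T:\ \max_i|1-p(\sigma_i(M))|\le\tfrac12\ \text{ for some }p\in\mathcal C_T\Big\}.$$

The maximum in this definition equals $\|\operatorname{polar}(M)-p(M)\|_2$. Let $T^\star(n,\ell)$ be the largest value of $T(M)$ over matrices with $n$ singular values, all in $[\ell,1]$. Reducing the error from $1/2$ to any smaller constant takes $O(1)$ more iterations [1, Theorem 3.3].

The speed of Polar Express is governed by

$$g_d=\max\{p'(0):\ p\in\mathbb P_d^{\rm odd},\ 0\le p\le1\text{ on }[0,1]\}.$$

For example, $g_3=3\sqrt3/2$ and $g_5\approx4.257$. If $p$ may take values in $[-1,1]$, the maximum rises to $d$ and is attained by $S_d$.

**Proposition 2.1.** *We have $3\sqrt3/2\le g_d<d$. In exact arithmetic, the greedy composition of [1] needs $L/\log g_d+O(1)$ iterations to reach error $1/2$ on $[\ell,1]$.*

The proof is in Appendix B. The gap between $g_d$ and $d$ is the price of keeping singular values positive. We ask when a method that knows the spectrum has to pay it.

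## 3 How Much Tuning Can Save

### 3.1 Three regimes

**Theorem 3.1.** *As $L\to\infty$,*

$$T^\star(n,\ell)=(1+o(1))\cdot\begin{cases}n/q,&1\ll n\ll L,\\ L/\log d,&L\ll n\ll L^2/\log^{12}L,\\ L/\log g_d,&n\gg L^2.\end{cases}$$

*There is a constant $C$ such that $T^\star(n,\ell)=L/\log g_d+O(1)$ whenever $n\ge L^C$.*

This follows directly from Proposition 2.1 and the three theorems below. In the middle regime, tuning saves about $13\%$ of the iterations for $d=3$ and $10\%$ for $d=5$.

### 3.2 Lower bounds

**Theorem 3.2.** *Let $\log\sigma_1,\dots,\log\sigma_n$ be independent and uniform on $[-L,0]$. With probability at least $1-e^{-L^2}$, the following holds simultaneously for all $T$, all $\beta\ge0$ and all $p\in\mathcal C_T$. If $|1-p(\sigma_i)|>1/2$ for at most $\beta n$ indices, then*

$$T\ge\Big(1-C\big(\beta+L/\sqrt n\big)^c\Big)\frac{L}{\log g_d}-C.$$

Taking $\beta=0$ bounds $T(M)$. If $\|\operatorname{polar}(M)-p(M)\|_F\le\epsilon\sqrt n$, the theorem applies with $\beta=4\epsilon^2$.

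**Theorem 3.3.** *Let $M$ have $n\ge2$ singular values in geometric progression from $\ell$ to $1$. Then*

$$T(M)\ge\Big(1-C(L/n)^c\Big)\frac{L}{\log d}-C\qquad\text{and}\qquad T(M)\ge\Big(1-\frac{Cn}{L}\Big)\frac{n-1}{q}.$$

Both theorems are proved in Appendix C. A VC dimension bound shows that a composition that succeeds on the random spectrum succeeds on most of $[\ell,1]$, measured on a logarithmic scale. The difficulty is that later iterations can enlarge the exceptional set and exploit it. We construct a potential that counts the scales at which the surviving points are dense and of one sign. On average, an iteration lowers it by at most about $\log g_d$.

### 3.3 Upper bounds

**Theorem 3.4.** *Every matrix with $n\ge2$ singular values, all in $[\ell,1]$, satisfies*

$$T(M)\le\min\Big\{\Big\lceil\frac{n-1}{q}\Big\rceil,\ \ \frac{L}{\log d}+O(\sqrt n\log^6n)\Big\}.$$

The proof is in Appendix D. For the second bound, we run Chebyshev iterations at full speed, which scrambles the signs of the singular values. We then repair all the signs with about $\sqrt n$ cubics, each carrying about $\sqrt n$ bits in its coefficients.

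### 3.4 Scope of the results

The results concern compositions in exact arithmetic, and do not cover more general polynomial circuits. The constants are not optimized, so we draw no numerical conclusion for $\ell=10^{-3}$. Particular spectra can be much easier than the worst case. The second bound of Theorem 3.4 uses very precise coefficients and is not a practical algorithm. We leave open the leading constants for $n\asymp L$ and for $n$ between $L^2/\log^{12}L$ and $L^2$.

## References

1. N. Amsel, D. Persson, C. Musco and R. M. Gower. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. ICLR 2026. arXiv:2505.16932.
2. J. Chen and E. Chow. A stable scaling of Newton–Schulz for improving the sign function computation of a Hermitian matrix. Preprint, 2014.
3. Z. Du and W. Su. Polar Switch: Fast Muon orthogonalization with polynomial circuits. arXiv:2610.26742.
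4. P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
5. A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33, 1979.
6. E. Grishina, M. Smirnov and M. Rakhuba. Accelerating Newton–Schulz iteration for orthogonalization via Chebyshev-type polynomials. Preprint, 2025.
7. E. M. Stein. *Harmonic Analysis*, Chapter VIII. Princeton, 1993.
8. K. Topollai and A. Choromanska. Cost-free spectral estimation for adaptive Newton–Schulz in matrix optimizers. arXiv:2609.33047.
9. G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR 2022.
10. S. Yang, Z. Wang, O. Balabanov, N. B. Erichson and M. W. Mahoney. PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training. arXiv:2601.22137.
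11. R. Vershynin. *High-Dimensional Probability*, Section 8.3. Cambridge, 2018.

## A Related Work

**Methods designed for an interval.** Chen and Chow [2] developed the cubic case of Polar Express, and Grishina et al. [6] give a closely related construction. Du and Su [3] replace quintics by higher-degree circuits and prove a greedy optimality theorem for them, again on an interval.

**Methods fitted to the spectrum.** PRISM [10] fits one coefficient per iteration by sketched least squares. Topollai and Choromanska [8] estimate the spectral density and select a schedule. Their polar iterations are compositions of odd polynomials, so our lower bounds apply to them. Theorem 1 of [8] implies a lower bound of $L/\log5-O(1)$ for quintics that must work on all of $[\ell,1]$. We know of no earlier sharp bound for compositions tuned to a finite spectrum.

The analogous question for linear systems has a different answer. Greenbaum [5] showed that $k+1$ eigenvalues suffice to make the Chebyshev bound sharp for $k$ conjugate gradient steps. Here $T$ iterations require roughly $T^2$ singular values.

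**Borrowed ideas.** Storing $n$ labels in about $\sqrt n$ precise parameters is known for ReLU networks [9]. Those constructions use several units per layer and separated data, whereas we have one scalar, odd polynomials and arbitrary clusters. Our steering step extends the classical lacunary argument that $x\mapsto\operatorname{sign}\sin(ax)$ has infinite VC dimension. The passage from a sample to a measure is standard in learning theory.

## B Proof of Proposition 2.1

Let $G\in\{g_d,d\}$. Call $p\in\mathbb P_d^{\rm odd}$ *$\xi$-feasible* if $|p|\le1$ on $[0,1]$ and, when $G=g_d$, also $p\ge-\xi$ there.

**Lemma B.1.** *There is a $0$-feasible $p_*$ with $p_*'(0)=G$ and a nonzero cubic coefficient such that every $\xi$-feasible $p$ satisfies*

$$\|p-p_*\|\le C\big(G-p'(0)+C\xi\big)$$

*in the Euclidean norm on coefficients.*

*Proof.* We first find a $0$-feasible $p_*$ that attains its upper and lower constraints alternately at points $0<x_1<\dots<x_{q+1}=1$, starting with the upper one. For $G=d$, take $S_d$.

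For $G=g_d$, we use Lemmas C.1 and C.2 of [1] and the proof of the latter. The minimax polynomial on $[\rho,1]$ equioscillates at $\rho$, at its $q$ positive critical points, and at $1$. Its minimum on that interval is at $\rho$. Normalize its maximum to $1$. It is then $0$-feasible, and its value at $\rho$ is at most $d^2\rho$ by Markov's inequality. A subsequential limit as $\rho\to0$ gives $p_*$. The limiting nodes are distinct because consecutive values differ.

In both cases $p_*'(x)=p_*'(0)\prod_{j\le q}(1-x^2/x_j^2)$, so the cubic coefficient is nonzero. Lagrange interpolation of $p(x)/x$ in the variable $x^2$ gives constants $a_j>0$ with

$$p_*'(0)-p'(0)=\sum_{j=1}^{q+1}a_j(-1)^{j-1}\big(p_*(x_j)-p(x_j)\big).$$

Each term is at least $-a_j\xi$. Hence $p_*$ is extremal, and every $|p_*(x_j)-p(x_j)|$ is at most $C(G-p'(0)+C\xi)$. These values determine $p_*-p$. ∎

The cubic $\frac{3\sqrt3}2x(1-x^2)$ shows that $g_d\ge3\sqrt3/2$. Since $S_d$ is the unique maximizer for $G=d$ and takes negative values on $[0,1]$, we have $g_d<d$.

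Let $\rho_t$ be the ratio of the endpoints of the greedy interval after $t$ iterations. Error $1/2$ corresponds to $\rho_t\ge1/3$. The normalized minimax polynomial is concave up to its first critical point, so $\rho_{t+1}\le g_d\rho_t$.

Conversely, the greedy step maximizes $\rho_{t+1}$. For small $\rho_t$, the test polynomial $p_*(x)+(g_d/x_1)\rho_tx$ gives $\rho_{t+1}\ge g_d\rho_t(1-C\rho_t)$. The ratios grow geometrically, so the correction factors have a product bounded away from zero. Thus $\rho_t$ reaches a constant in $L/\log g_d+O(1)$ iterations, and [1, Theorem 3.3] finishes the proof. ∎

## C Proofs of Theorems 3.2 and 3.3

Call a compact set $A\subset\mathbb R$ *consistent* if $A\cap(-A)=\emptyset$. If a composition maps $A$ to positive numbers, all intermediate images of $A$ are consistent. Write $A_{\log}=\{\log|x|:x\in A\}$. For sets, $|\cdot|$ denotes Lebesgue measure.

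### C.1 One polynomial on a logarithmic scale

Let $p(x)=p'(0)\,x\prod_j(1-x^2/z_j^2)$ belong to $\mathbb P_d^{\rm odd}$, with $p'(0)\ne0$. Linear maps preserve all quantities below, so assume that there is at least one factor. Put $r_j=\log|z_j|$, with $r_1$ the smallest, and define

$$u=e^s,\qquad\bar p(u)=\max_{[0,u]}|p|,\qquad m(s)=\log\bar p(u),\qquad \mu(u)=\frac{u\max_{[0,u]}|p'|}{\bar p(u)}.$$

Call $s$ *regular* if it is at distance at least $S$ from every $r_j$, where $S$ is a large constant.

**Lemma C.1.** *The following hold, with derivatives understood almost everywhere.*

1. *$0\le m'\le d^2$ and $\mu\le d^2$.*
2. *At regular $s$, $m(s)=\log|p(u)|$. If also $s>r_1$, then $m'(s)\ge5/2$.*
3. *$|m'(s)-1|\le Ce^{2(s-r_1)}$ and $\mu(u)\le1+Ce^{2(s-r_1)}$.*

*In particular, $\int(1-m')_+\,ds\le C$.*

*Proof.* Part 1 is Markov's inequality. For part 2, use

$$up'(u)/p(u)=1+\sum_j2u^2/(u^2-z_j^2).$$

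Away from the roots, each summand is close to $0$ or $2$, so $|p|$ increases on $[ue^{-S/2},u]$. For $0\le x\le ue^{-S/2}$, comparing factors gives $|p(x)|\le4^qe^{-S/2}|p(u)|$. Part 3 follows by expanding the product when $s\le r_1-S$, and from part 1 otherwise. ∎

Let $\nu_\Lambda(A)=|A_{\log}+[0,\Lambda]|$, and let $B$ be the set of regular points of $A_{\log}$. Let $D$ be the union of $B$ and its gaps of length at most $d^{-2}$.

**Lemma C.2.** *If $A$ and $p(A)$ are consistent, then $\nu_\Lambda(p(A))\ge\nu_\Lambda(A)-q\Lambda-C$. For $\Lambda=1$, one may add $|D\cap\{m'\ge2\}|$ to the right side.*

*Proof.* Passing from $A_{\log}$ to $B$ loses at most $q(\Lambda+2S)$. If $B$ is nonempty, then

$$|B+[0,\Lambda]|=\Lambda+|B|+\sum_{\text{gaps }J}\min(|J|,\Lambda).$$

The nondecreasing map $m$ sends $B$ into $p(A)_{\log}$. It reduces this expression by at most $\int(1-m')_+$ in total. When $\Lambda=1$, the gaps in $D$ have images of length at most $1$. Their contribution and that of $B$ therefore change by exactly $\int_D(m'-1)$. ∎

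### C.2 The potential

We run two arguments together, using different measures of the holes in $A$.

- For $G=g_d$, let $H_A(u)=\min_\pm|[0,u]\setminus(\pm A)|$.
- For $G=d$, let $H_A(u)$ be the length of the longest open subinterval of $[0,u]$ missing $A\cup(-A)$.

The first quantity is at least the second. Both are continuous and nondecreasing. Put $h_A(u)=H_A(u)/u$. Then

$$h_A(u')\le(u/u')\,h_A(u)\quad(u'\le u),\qquad h_{p(A)}(\bar p(u))\le\mu(u)\,h_A(u).\tag{1}$$

For the second inequality, $p([0,u])$ covers $[0,\bar p(u)]$ up to sign. Holes in the image lift to holes in $[0,u]$, and $p$ stretches lengths by at most $\max|p'|$.

Fix a small constant $\gamma\le1/2$. For small $\tau>0$, set $\delta=\tau^{1+1/\gamma}$ and

$$\phi(h)=\frac1{1+(h/\delta)^\gamma},\qquad w(s)=\big(\phi(h_A(e^s))-\tau\big)_+,\qquad\Psi_\tau(A)=\int w\,ds+\tau\nu_1(A).$$

Write $\omega=\max w$. If $w(s)>0$, then $h_A(e^s)<\tau$. The function $\phi$ satisfies

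$$\phi(h)-\phi(Rh)\le(R^\gamma-1)\,\phi(h)(1-\phi(h))\qquad(R\ge1).\tag{2}$$

Also, $\phi(1-\phi)$ changes by at most a factor $R^\gamma$ between $h$ and $Rh$.

**Lemma C.3.** *If $A$ and $p(A)$ are consistent and $\gamma,\tau$ are small enough, then*

$$\Psi_\tau(p(A))\ge\Psi_\tau(A)-\tfrac12(1+\omega)\log G-C\tau.$$

*Proof.* Let $Z=\bigcup_j[r_j-2dS,\ r_j+S]$, whose measure is bounded by a constant. Rescale the input so that the first component of $Z$ ends at $s=0$. Put

$$f(u)=\log\big(u|p'(0)|/\bar p(u)\big),\qquad f(0)=0,$$

and let $\dot f=1-m'$ be its derivative with respect to $s$.

*Step 1: The gain at a dense scale.* Let $\mathcal U=\{0\}\cup\{u:h_A(u)\le\tau\}$. We claim that for $u,u'\in\mathcal U\cap[0,1]$,

$$f(u)\le\log G+C\tau,\qquad f(u)+f(u')\le2\log G+C\tau-c|u-u'|.\tag{3}$$

Let $0\ne u\in\mathcal U$, and suppose that $G=g_d$. If $p([0,u])$ contains $[-y,y]$, consistency forces at least half of this interval to come from holes. Hence $y\le d^2\tau\bar p(u)$. It follows that one of $x\mapsto\pm p(ux)/\bar p(u)$ is $d^2\tau$-feasible. If its slope at zero is negative, that slope tends to zero with $\tau$, because its coefficients are bounded. When $G=d$, both signs are feasible. Lemma B.1 now gives the first inequality.

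The second is immediate unless both $f(u)$ and $f(u')$ are close to $\log G$. In that case, Lemma B.1 puts both normalized polynomials within

$$\Delta=C\big(2\log G-f(u)-f(u')+C\tau\big)$$

of $p_*$. Their ratios of cubic to linear coefficient are $\lambda u^2$ and $\lambda u'^2$ for a common $\lambda$. Both are within $C\Delta$ of a nonzero constant. Thus $|u-u'|\le C\Delta$, proving (3).

Let $\tilde w(s)$ be the weight of $p(A)$ at $m(s)$. The decrease in the integral part of $\Psi_\tau$ is $\int(w-\tilde wm')\,ds$. We bound this on three regions.

*Step 2: The region $s\le0$.* Put $\bar w(s)=\max_{[s,0]}w$, and write

$$w-\tilde wm'=\bar w\dot f-(\bar w-w)\dot f+(w-\tilde w)m'.$$

Here $|\dot f|\le Ce^{2s}$ and $\mu\le1+Ce^{2s}$. By (1), $h_A(e^s)$ is within a factor $e^{|s|}$ of its minimum over $[e^s,1]$. By (1) and (2), the last two terms are therefore at most $C\gamma e^s\big(\bar w(1-\bar w)+\tau\big)$.

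Let $U,U'\in[0,1]$ be independent, with $\Pr(U>u)=\Pr(U'>u)=\bar w(\log u)$ for $0<u<1$. They lie in $\mathcal U$ almost surely, and $\Pr(U>0)\le\omega$. Moreover,

$$\int_{-\infty}^0\bar w\dot f\,ds=\mathbb Ef(U),\qquad2\int_{-\infty}^0\bar w(1-\bar w)e^s\,ds=\mathbb E|U-U'|.$$

By (3), $\mathbb Ef(U)$ is bounded by both $\omega\log G+C\tau$ and $\log G+C\tau-c\,\mathbb E|U-U'|$. Average these bounds. For small $\gamma$, the negative term absorbs the error $C\gamma\,\mathbb E|U-U'|$. This region contributes at most $\frac12(1+\omega)\log G+C\tau$.

*Step 3: The other components of $Z$.* On such a component $[a,a']$, put $\bar w(s)=\max_{[s,a']}w$. By (1) and (2), $\tilde w\ge\bar w-C\gamma(\bar w+\tau)$. For small $\gamma$, the integrand is at most $\bar w(\dot f+\frac12)+C\tau$.

At regular points, $\dot f+\frac12\le-1$, and these points include an initial segment of length $(2d-1)S$. The irregular points have measure at most $2qS$, and there $\dot f+\frac12\le\frac32$. So every partial integral of $\dot f+\frac12$ from $a$ is nonpositive. Since $\bar w$ is nonnegative and nonincreasing, the component contributes at most $C\tau$.

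*Step 4: The remaining $s>0$.* Here $m'\ge2$, and $\tilde w\ge w-(w+\tau)/2$ for small $\gamma$. The integrand is at most $\tau\mathbf 1_{w>0}$.

Suppose that $w(s)>0$ and that $[s-2,s]$ is positive and regular. Then $h_A(e^s)<\tau$ implies $s-1\in D\cap\{m'\ge2\}$. Thus this region contributes at most $\tau|D\cap\{m'\ge2\}|+C\tau$. By Lemma C.2, the change in $\tau\nu_1$ compensates for all but $C\tau$ of this. ∎

The next lemma lets $\tau$ grow during the iteration, which avoids an additive loss of order $\log L$.

**Lemma C.4.** *Let $\tau\le\tau'$ be small, with corresponding quantities $\delta,\delta'$ and $\omega,\omega'$ for the same set $A$. If $R=\delta'/\delta\le2$, then*

$$\Psi_{\tau'}(A)\ge\Psi_\tau(A)+\omega\log R,\qquad1-\omega'\ge(1-\omega)/2.$$

*Proof.* Define $w^\circ$ using $\delta'$ in $\phi$, but subtracting $\tau$. By (1), $w^\circ(s)\ge\max_{[s,s+\log R]}w$. Each nonempty superlevel set grows in measure by at least $\log R$, so $\int w^\circ\ge\int w+\omega\log R$.

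Where $w^\circ>0$, we have $h_A\le2\tau'$. These points lie in $A_{\log}+[0,1]$. Subtracting $\tau'$ instead of $\tau$ therefore costs at most $(\tau'-\tau)\nu_1(A)$, which the second term of the potential repays. Finally, changing $\delta$ to $\delta'$ reduces $1-\phi$ by at most a factor $R^\gamma\le2$. ∎

**Proposition C.5.** *Let $A\subset[\ell,1]$ be compact. Suppose that $h_A(u)\le\ell/u+e(u)$ on $[\ell,1]$, where $e\ge0$ and $\int_\ell^1e(u)\,du/u\le\eta L$. If some $p\in\mathcal C_T$ maps $A$ into $[1/2,3/2]$, then*

$$T\ge(1-C\eta^c)\frac L{\log G}-C.$$

*Proof.* We may assume that $\eta$ is small and $T\le2L$. Perturb the polynomials so that every $p_t'(0)\ne0$ and the final image lies in $[1/3,5/3]$. Let $A_t$ be the successive images. Put

$$\tau_t=\max\{\eta^c,\ (T-t+C_0)^{-2}\},\qquad c=\gamma/(\gamma+2).$$

For a large constant $C_0$, all $\tau_t$ are small and $R_t=\delta_{t+1}/\delta_t$ satisfies $\log R_t\le\frac15<\frac14\log G$. Lemma C.4 followed by Lemma C.3 gives

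$$\Psi_{\tau_{t+1}}(A_{t+1})\ge\Psi_{\tau_t}(A_t)+\log R_t-\log G-C\tau_{t+1}.$$

Initially, on $[\ell,1]$,

$$1-w\le\tau_0+\min\{1,(\ell/(u\delta_0))^\gamma\}+(e(u)/\delta_0)^\gamma.$$

Since $(\eta/\delta_0)^\gamma\le\tau_0$, Jensen's inequality gives $\Psi_{\tau_0}(A)\ge(1-2\tau_0)L-\log(1/\delta_0)-C$. At the end, $h_{A_T}\ge1/6$ everywhere, so $\Psi_{\tau_T}(A_T)\le C$.

We have $\sum_t\log R_t\ge\log(1/\delta_0)-C$ and $\sum_t\tau_t\le T\eta^c+C$. Summing over the iterations yields

$$(1-2\tau_0)L\le T\log G+CT\eta^c+C.$$

In particular $L\le C(T+1)$, so $\tau_0L\le\eta^cL+C$. The claim follows. ∎

### C.3 Completing the proofs

*Proof of Theorem 3.2.* It suffices to consider $T\le T_0=\lceil2L\rceil$. Padding with identities puts all these compositions in $\mathcal C_{T_0}$.

A class defined by a Boolean combination of $s$ polynomial inequalities of degree at most $D_0$, with $k$ real parameters, has VC dimension at most $2k\log_2(8eD_0s)$ [4, Theorem 2.2]. For the sets $B_p=\{x\in[\ell,1]:|1-p(x)|>1/2\}$, we have $s=2$, $k=(q+1)T_0$ and $D_0\le2d^{T_0}$. Their VC dimension is $O(L^2)$.

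For a class of VC dimension $V$, the expected largest difference between empirical and true probabilities is $O(\sqrt{V/n})$ [11]. By McDiarmid's inequality, with probability at least $1-e^{-L^2}$, all our differences are at most $CL/\sqrt n$. Every $p$ in the theorem then satisfies

$$\int_{B_p}\frac{dx}x\le\eta L,\qquad\eta=\beta+CL/\sqrt n.$$

Apply Proposition C.5 with $G=g_d$, $A=[\ell,1]\setminus B_p$ and $e(u)=|B_p\cap[\ell,u]|/u$. Fubini's theorem verifies the integral hypothesis. ∎

*Proof of Theorem 3.3.* Let $A$ be the spectrum and $\Lambda=L/(n-1)$. With $G=d$, we have $h_A(u)\le\ell/u+\Lambda$. Proposition C.5 gives the first bound.

For the second, perturb the polynomials as before. The quantity $\nu_\Lambda$ starts at $n\Lambda$ and ends at most at $\Lambda+\log5$. Lemma C.2 gives $T(q\Lambda+C)\ge L-\log5$, which implies the claim. ∎

## D Proof of Theorem 3.4

For the first bound, take the minimax polynomial on the current finite spectrum. Its error is less than $1$, so the values stay positive. If there are at least $q+2$ distinct values, discrete equioscillation sends $q+2$ of them to at most two values. Once at most $q+1$ remain, interpolation sends them all to $1$. This takes at most $\lceil(n-1)/q\rceil$ iterations.

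For the second bound, we may assume that $n$ exceeds a large constant. Throughout, $X\subset[-1,1]$ has at most $n$ points. A *step* is an odd polynomial of degree at most three mapping $[-1,1]$ into itself. Each step is $9$-Lipschitz there. The letter $z$ denotes a tunable scalar.

### D.1 Random folding

Write $\theta(x)=\arcsin x$ and $\operatorname{sep}X=\min_{x,y\in X}|x+y|$, allowing $x=y$. Call $X$ *well placed* if

$$|\theta(x)|\le\pi/2-n^{-4},\qquad|\theta(x)+\theta(y)|\ge n^{-24}\qquad(x,y\in X).$$

This implies $\operatorname{sep}X\ge n^{-29}$.

**Lemma D.1.** *Let $z$ be uniform on a subinterval of $[1/2,1]$ of length $\varepsilon$. Let $\varphi=N(\arcsin zx\pm\arcsin zy)$.*

1. *If $x\pm y\ne0$, the density of $\varphi$ modulo $2\pi$ differs from $1/(2\pi)$ by at most $1/(\varepsilon N|x\pm y|)$.*
2. *For $\xi\le1$, the probability that $\varphi$ is within $\xi$ of a nonzero multiple of $\pi$ is $O(\xi/\varepsilon)$.*
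3. *Take at most four points $x_i$. Suppose that $\varepsilon$, $|x_i|$, $1-|x_i|$ and $|x_i^2-x_j^2|$ for $i\ne j$ are all at least $n^{-C}$. For nonzero integers $|a_i|\le8$,*

$$\Big|\mathbb E\exp\Big(\mathrm iN\sum_ia_i\arcsin zx_i\Big)\Big|\le n^{C'}N^{-1/4}.$$

*Proof.* The power series of $\varphi$ in $z$ has coefficients of one sign. Hence $|\varphi'|$ is increasing and is at least $\max\{N|x\pm y|,|\varphi|\}$. The density of $\varphi$ is monotone on its support. Comparing its periodization with its integral proves parts 1 and 2.

For part 3, let $\Phi(z)=\sum_i a_i\arcsin zx_i$, and regard $\Phi'$ as a function of $t=z^2$. Its $j$th derivative in $t$ is a nonzero constant times

$$\sum_ia_ix_i(1-tx_i^2)^{-1/2}y_i^j,\qquad y_i=x_i^2/(1-tx_i^2).$$

The $y_i$ are polynomially bounded and polynomially separated. Vandermonde's formula gives $\max_{1\le j\le4}|\Phi^{(j)}(z)|\ge n^{-O(1)}$ at every $z$. Derivatives through order five are at most $n^{O(1)}$. We can therefore split the range into $n^{O(1)}$ intervals, on each of which one derivative stays above $n^{-O(1)}$.

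For $j=1$, integrate by parts. For $j\ge2$, apply van der Corput's bound [7]: $|\Phi^{(j)}|\ge\lambda$ on an interval implies $|\int e^{\mathrm iN\Phi}|\le C(N\lambda)^{-1/j}$. ∎

For real phases $A,A'$, we will use the identity

$$|\theta(\sin A)-\theta(\sin A')|=\min\{\operatorname{dist}(A-A',2\pi\mathbb Z),\ \operatorname{dist}(A+A',\pi+2\pi\mathbb Z)\}.\tag{4}$$

Apply it with $-A'$ in place of $A'$. Lemma D.1 and a union bound give

$$\varepsilon\ge n^{-20},\quad\varepsilon N\operatorname{sep}X\ge1\quad\Longrightarrow\quad\Pr\big(S_N(zX)\text{ is well placed}\big)\ge1-O(n^{-2}).\tag{5}$$

Thus $X$ can be made well placed in $O(\log(3/\operatorname{sep}X))$ steps.

### D.2 Merging nearby points

Say that $Y\subset X$ can be *merged in $m$ steps* if a composition $F$ of at most $m$ steps has $\operatorname{diam}F(Y)\le e^{-n}$ and $\operatorname{sep}F(X)\ge e^{-m}$. Let $P(x)=(3x-x^3)/2$.

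**Lemma D.2.** *Let $\xi$ be a fixed negative power of $n$, and let $X\subset[-1+2\xi,1]$. A composition $F$ of $O(\log n)$ steps maps $[1-\xi^4,1]$ into $[1-e^{-n},1]$ and satisfies $\operatorname{sep}F(X)\ge n^{-O(1)}\min\{\operatorname{sep}X,\xi\}$.*

*Proof.* Let $E(x)=(x+x^3)/2$. On $[1/2,1]$, it multiplies the distance to $1$ by a factor between $11/8$ and $2$. After $\lceil\log_{11/8}(1/\xi)\rceil$ applications, $1-\xi$ has moved below $1/2$ and $1-\xi^4$ remains above $1-2\xi$.

Now apply $P\circ E$ another $O(\log n)$ times. This map preserves $[0,1/2]$, has derivative at least $1/2$ there, and satisfies $1-P(E(x))\le6(1-x)^2$ on $[0,1]$.

The resulting $F$ is odd and increasing, with $F'\ge n^{-O(1)}$ on $[-1+\xi,1-\xi]$. For $x,y\in X$, the interval between $-y$ and $x$ meets this range in length at least $\min\{|x+y|,\xi\}$. Integrating $F'$ finishes the proof. ∎

**Lemma D.3.** *There is a constant $a$ such that, for well placed $X$ and $x\in X$, the points within angle $n^{-a}$ of $x$ can be merged in $O(\log n)$ steps.*

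*Proof.* By (5) and Lemma D.1, $O(\log n)$ steps keep $X$ well placed and move $x$ into $[0.9,1]$. Rename the images accordingly. For $z\in[0,1]$, put $v(y)=(y+zy^3)/(1+z)$ and $F(y)=P(v(y)/v(x))$. This is two steps, since $v(x)>1/2$, and $F(x)=1$. We have

$$F(y)-F(y')=\frac{(v(y)-v(y'))\big(3v(x)^2-v(y)^2-v(y)v(y')-v(y')^2\big)}{2v(x)^3}.$$

Take $y\in X$ and $y'\in-X$. The first factor in the numerator has magnitude at least $|y-y'|/2$. The second equals $-(e_0+e_1z+e_2z^2)/(1+z)^2$, where expansion gives

$$e_0=y^2+yy'+y'^2-3x^2,\qquad e_1=\tfrac13(y-y')^2(4y^2+7yy'+4y'^2)+O(|e_0|).$$

Since $4y^2+7yy'+4y'^2\ge(y-y')^2/4$, this quadratic in $z$ has coefficient norm at least $c(\operatorname{sep}X)^4$. A quadratic is smaller than $\xi$ times its coefficient norm on a subset of $[0,1]$ of measure $O(\sqrt\xi)$. A union bound gives $z$ with $\operatorname{sep}F(X)\ge n^{-O(1)}$.

Because $1\in F(X)$, all points of $F(X)$ are at least $n^{-O(1)}$ above $-1$. The maps used so far have Lipschitz constant $n^{O(1)}$. Lemma D.2 therefore applies for large enough $a$. ∎

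### D.3 Merging many distant points

Fix a power of three $N=n^{\Theta(1)}$ with a sufficiently large exponent, and with $N\ge n^a$.

**Lemma D.4.** *Let $X$ be well placed, with at least two points. Suppose that no point of $X$ has more than $\sqrt n$ points of $X$ within angle $1/N$. Then a subset containing at least $\max\{2,c\,\#X/\log n\}$ points can be merged in $O(\sqrt n\log^4n)$ steps.*

*Proof.* We steer many clusters to $1$ simultaneously, keep all other points away from $-1$, and apply Lemma D.2.

*Step 1: Choosing clusters.* Put

$$D(x,y)=|\theta(x)-\theta(y)|,\qquad B_x(j)=\#\{y\in X:D(x,y)\le N^{-j}\},$$

and let $\kappa=\lceil\log^2n\rceil$ and $k=4\lceil\sqrt n\rceil\kappa$. For an integer $r>k$, let $w\le\sqrt n$ be the largest power of two not exceeding $B_x(r)$, and let $K=\lceil\sqrt n/w\rceil$. Say that $r$ *suits* $x$ if

$$B_x(r-k)<2B_x(r),\qquad B_x(r-K\kappa)=B_x(r+K\kappa).\tag{6}$$

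The first condition fails for at most $k\log_2n$ values of $r$, by telescoping. If only the second fails, then $B_x$ drops from a value below $4w$ within distance $K\kappa$ of $r$. This accounts for $O(wK\kappa)=O(k)$ values of $r$ for each $w$. Hence some $r=O(k\log n)$ suits at least $9/10$ of the points. Fix it.

If $\#X>\sqrt n$, select the suited points with the most common value of $w$, and fix the corresponding $K$. Otherwise, select all suited points and set $K=1$. In both cases the selected points satisfy (6).

Choose among them a maximal set of *candidates* with pairwise distances greater than $N^{k-r}$. The *cluster* of a candidate consists of the points within $N^{-r}$ of it. The clusters are disjoint, and there are at most $K\sqrt n$ of them. By (6), together they contain more than half as many points as were selected.

*Step 2: Scrambling.* Apply $r$ stages $x\mapsto S_N(z_tx)$, with independent $z_t$ uniform on $[1-n^{-20},1]$. Let $\theta_x^t$ be the angle after stage $t$. Let $A_x^t=N\arcsin(z_t\sin\theta_x^{t-1})$ be its phase before folding.

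Since $r\le n$, (5) shows that all the images are well placed with probability $1-o(1)$. On well placed angles, $\arcsin(z_t\sin\theta)$ has derivative in $[1-O(n^{-12}),1]$. Identity (4) and Lemma D.1(2) then give, with probability $1-o(1)$, for all pairs and all $t$,

$$\min\{n^{-24},N^tD(x,y)/2\}\le|\theta_x^t-\theta_y^t|\le N^tD(x,y).\tag{7}$$

Define

$$E_x^t=N^{-t}\,d\theta_x^t/d\theta_x^0=\pm1+O(n^{-11}),\qquad V_{x,t}=\sin(2\theta_x^t)/E_x^t.$$

Accounting for the sign of the fold gives $V_{x,t}=\operatorname{sign}(E_x^{t-1})\sin(2A_x^t)+O(n^{-11})$.

We claim that the following holds with probability $1-o(1)$. Take any $t$ and any $I\subset X$ with pairwise distances at least $N^{-t}$. On every block of at least $C\,\#I\log n$ consecutive stages after $t$,

$$\max_{s\text{ in the block}}\Big|\sum_{x\in I}h_xV_{x,s}\Big|\ge\tfrac14\|h\|_2\qquad\text{for all }h\in\mathbb R^I.\tag{8}$$

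To see this, fix a unit vector $h$ and condition on a well placed past satisfying (7). By Lemma D.1(3), the mixed moments of the $\sin2A_x^s$ through order four agree with those for independent uniform phases to within $n^{-3}$. Their signed combination with coefficients $h_x$ has second moment $1/2+o(1)$ and fourth moment at most $3/4+o(1)$. By Paley–Zygmund, its magnitude exceeds $1/3$ with conditional probability at least $1/6$. Thus the probability that this never happens in the block, while the past stays good, is at most $(5/6)^{C\#I\log n}$. A union bound over sets, blocks and a $1/n$-net of size $(3n)^{\#I}$ proves (8).

If $\#X\le\sqrt n$, call every candidate a *target*. Otherwise, call a candidate $x$ a target if

- $|\theta_x^r|\le\pi/2-c_0$, and
- at most $C\sqrt n$ candidates $y$ satisfy $\big||\theta_x^r|-|\theta_y^r|\big|\le1/K$.

By Lemma D.1(1), the first condition fails with probability $O(c_0)$. The expected count in the second is $O(\sqrt n)$. For suitable constants, Markov's inequality shows that at least half the candidates are targets with probability at least $1/2-o(1)$.

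Fix $z_1,\dots,z_r$ for which all these events hold. Let $Y$ be the union of the targets' clusters. If $\#X>\sqrt n$, the cluster sizes agree within a factor of two, so $\#Y\ge c\,\#X/\log n$. Otherwise $\#Y>0.45\,\#X$. If $\#X=2$, both points are suited and $\#Y=2$. Hence $Y$ has the required size.

*Step 3: Adding controls.* After each stage $t=r-k+1,\dots,r$, insert the step

$$x\mapsto x+b_tN^{t-r}x(1-x^2).$$

Regard $V_x$ as a vector indexed by these $k$ stages. At $b=0$, the gradient of the final angle $\theta_x^r(b)$ is $J_x=E_x^rV_x/2$.

Let $I$ be any set of $O(\sqrt n)$ targets. By (8), the matrix with rows $J_y$, $y\in I$, has least singular value at least $1/9$. We also claim that

$$\operatorname{dist}\big(J_x,\operatorname{span}\{J_y:y\in I\}\big)\ge1/(3n)\qquad(x\in X\setminus Y).\tag{9}$$

If $D(x,y)\ge N^{k/2-r}$ for every $y\in I$, apply (8) to $I\cup\{x\}$ on the last $k/2$ stages.

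Otherwise, some $y\in I$ is closer than this. On the first $k/4$ controlled stages, (7) gives $|V_{x,t}-V_{y,t}|\le n^{-2}$. Suppose that $\|V_x-\sum_{y'\in I}h_{y'}V_{y'}\|_2\le1/n$. Applying (8) on those stages gives $\|h-e_y\|_2\le8/n$. Hence $V_{x,t}-V_{y,t}=o(1)$ at every controlled stage. But $x\notin Y$ and (6) imply $D(x,y)>N^{K\kappa-r}$. This contradicts (8) for the pair $\{x,y\}$ on the last $\kappa$ stages, and proves (9).

*Step 4: Separating the sensitivities.* Let $\Lambda$ be a sufficiently large fixed power of $n$. Choose the least powers of three with

$$R\ge K\log\Lambda,\qquad Q\ge n^{30R}\Lambda^6.$$

Append the map $x\mapsto S_Q(x^R)$, which takes $O(K\log^2n)$ steps. The output is $\sin\Theta_x(b)$, where

$$\Theta_x(b)=Q\arcsin\big(\sin^R\theta_x^r(b)\big).$$

Let $\lambda_x$ be the derivative of $\Theta_x$ with respect to $\theta_x^r$ at $b=0$:

$$\lambda_x=\frac{QR\sin^{R-1}\theta\cos\theta}{\sqrt{1-\sin^{2R}\theta}}\bigg|_{\theta=\theta_x^r}\ge\Lambda^6.$$

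For $\|b\|_2\le\Lambda^{-4}$, every angle moves by at most $n\Lambda^{-4}$, so no trajectory crosses a fold. Each factor in the chain rule changes by a relative amount $n^{O(1)}\Lambda^{-4}$, with exponent independent of $\Lambda$. The same bound holds absolutely for the factors $\sin2\theta_x^t$. Therefore

$$\|\nabla\Theta_x(b)-\lambda_xJ_x\|_2\le\lambda_x\Lambda^{-3},\qquad\|\nabla\Theta_x(b)\|_2\le n\lambda_x.\tag{10}$$

Give a target *level* $j$ if $\Lambda^j\le\lambda_x<\Lambda^{j+1}$. On $0<|\theta|\le\pi/2-c_0$, the derivative of $\log\lambda$ with respect to $|\theta|$ is at least $cR$. A level therefore occupies an interval of $|\theta|$ of length $O(1/K)$. By Step 2, each level contains $O(\sqrt n)$ targets.

*Step 5: Steering.* Start from $b=0$. For $j=6,7,\dots$, add a vector $u_j+v_j$ to $b$, stopping once $\Lambda^{j-1}$ exceeds every $\lambda_x$. Let $I_j$ consist of the targets of levels $j-1$ and $j$.

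Choose $u_j$ of least norm such that

- $\Theta_x(b)+\lambda_xJ_x\cdot u_j$ is the nearest point of $\pi/2+2\pi\mathbb Z$ to $\Theta_x(b)$, for targets of level $j$;
- $J_x\cdot u_j=0$, for targets of level $j-1$.

Choose $v_j$ uniformly from the ball of radius $\Lambda^{-j}$ in the orthogonal complement of $\{J_y:y\in I_j\}$. Step 3 gives $\|u_j+v_j\|_2\le n\Lambda^{-j}$, so (10) applies throughout.

For a target of level $j$, the linearization errors at updates $j$ and $j+1$ total $O(n\Lambda^{-2})$. Later updates move its phase by $O(n^2/\Lambda)$. By (6), the other points of its cluster have final phases within $n^{O(1)}QN^{-K\kappa}\le1/\Lambda$ of its phase. Thus every point of $Y$ ends within $O(n^2/\Lambda)$ of $\pi/2$ modulo $2\pi$.

Now let $x\notin Y$. Choose $j$ with $\mu=\lambda_x\Lambda^{-j}\in[n^{-8},n^{-8}\Lambda)$, and put $\hat\mu=\min\{1,\mu\}$. A unit linear functional on the uniform unit ball in dimension at most $k$ has a unimodal density bounded by $C\sqrt k$. By (9), $\lambda_xJ_x\cdot v_j$ therefore has density at most $3n^2/\hat\mu$ modulo $2\pi$, conditionally on the earlier updates.

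With probability at least $1-6n^{-2}$, the linearized phase after update $j$ is at distance at least $n^{-4}\hat\mu$ from $-\pi/2+2\pi\mathbb Z$. The linearization error and all later updates total at most

$$3n^2\mu/\Lambda\le3n^{-6}\hat\mu.$$

By a union bound, some choice of the $v_j$ keeps every final phase at distance at least $n^{-13}$ from $-\pi/2+2\pi\mathbb Z$.

*Step 6: Merging.* With $b$ fixed, replace the last map by $S_Q(zx^R)$, for random $z\in[1-Q^{-2},1]$. This changes each phase by at most $n^{O(1)}/Q$, which is negligible.

The inputs to this map have separation at least $n^{-29}$. Since $|x^R+y^R|\ge2^{1-R}|x+y|^R$, their $R$th powers have separation at least $n^{-30R}\ge1/Q$. By Lemma D.1 and (4), some $z$ makes all sums of output angles at least $Q^{-3}$ in magnitude. The outputs then have separation at least $Q^{-7}$.

All outputs lie in $[-1+2n^{-27},1]$, and those from $Y$ lie in $[1-1/\Lambda,1]$. Apply Lemma D.2 with $\xi=n^{-27}$. The total number of steps, and the logarithm of the reciprocal of the final separation, are $O(r\log n+\log Q)=O(\sqrt n\log^4n)$. ∎

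### D.4 Completing the proof

The spectrum has separation at least $2\ell$. By (5), for some $z\in[1/2,1]$, the map $S_{d^{\lceil L/\log d\rceil}}(zx)$ makes it well placed. This takes $\lceil L/\log d\rceil$ iterations of degree $d$.

Repeat the following until one point remains. If some point has more than $\sqrt n$ points within angle $1/N$, merge them by Lemma D.3. Otherwise, use Lemma D.4. In either case, keep one representative of the merged set, and use (5) to make the set well placed again.

The first case occurs $O(\sqrt n)$ times and costs $O(\log n)$ steps each time. The second removes a fraction $\Omega(1/\log n)$ of the points, so it occurs $O(\log^2n)$ times. The total is $O(\sqrt n\log^6n)$ steps.

Each original point changes representative at most $n$ times. Its final distance from the last representative $x$ is therefore at most

$$n\,e^{-n}\,9^{O(\sqrt n\log^6n)}=o(n^{-25}).$$

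Since $|x|\ge n^{-25}$, multiplication by $1/x$ sends every original singular value into $[1/2,3/2]$. ∎
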